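# NEWTON-RAPHSON STOCHASTIC APPROXIMATION OVER THE INTEGERS WITH AN UNTRUNCATED HESSIAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Newton-Raphson procedure of Lim (2009) for simulation optimization over the integers truncates its Hessian estimate to an interval known to contain the curvature at the optimum. We ask what happens when the truncation is removed, so that the gain is unbounded and can have either sign. The simulation errors are assumed to have a bounded density that is positive on a finite interval and zero elsewhere. If the objective is convex, with a unique optimum and slopes that grow at most linearly and are comparable on its two sides, the procedure still converges with probability one at rate $1/n$. If the objective is also affine far from the optimum and the procedure starts in an affine region, the probability of a wrong answer after $n$ iterations is $n^{-\rho+o(1)}$. We find $\rho$ in closed form. It does not depend on the gain constant, and it equals $1/6$ whenever the range of the errors is at most the smaller outer slope in absolute value. Finally, we show that convexity cannot be weakened to unimodality.

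## 1 INTRODUCTION

Order quantities and buffer sizes are integers, and their costs often have to be estimated by simulation. Dupač and Herkenrath (1982) adapted the stochastic approximation method of Robbins and Monro (1951) to discrete problems. To guide the choice of gains, Lim (2009) proposed the recursion

$$\theta_{n+1}=\theta_n-\frac cn\,\frac{D_n}{H_n}.\tag{1}$$

Here $D_n$ is a noisy first difference of the objective $f$, and $H_n$ is the average of $n$ noisy second differences, truncated to an interval $[a,b]$ with $a>0$. Lim states almost sure convergence and the rate $1/n$ for unimodal objectives satisfying growth conditions. See Lim (2011) and Law, Walton, and Yang (2022) for related results at a nonsmooth minimum.

The interval $[a,b]$ must contain the second difference at the unknown optimum. This is prior information of the kind that (1) was meant to do without, so it is natural to ask whether the truncation is needed and what it buys.

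Safeguards of this type are standard. Venter (1967) truncates a slope estimate, and Spall (2000) maps the Hessian estimate to a positive definite matrix. Boyer and Godichon-Baggioni (2020) control its eigenvalues. Na, Dereziński, and Mahoney (2022) assume strong convexity, which makes the averaged Hessian eventually positive definite. Godichon-Baggioni and Tarrago (2023) show that a positive but unregularized estimate can destroy mean-square convergence. We know of no convergence theorem or error exponent for a Newton recursion whose accumulated Hessian is a centered random walk away from the optimum.

That is the situation for an objective as simple as $f(\theta)=|\theta|$. Without truncation, (1) becomes

$$\theta_{n+1}=\theta_n-c\,D_n/S_n,\tag{2}$$

where $S_n$ is the sum of the second differences. Away from the origin, $S_n$ accumulates only noise, and the iterate drifts uphill whenever $S_n<0$.

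Informally, an iterate at a large distance $x$ has two ways to cover that distance. A long positive excursion of $S_n$ moves it in small steps, and it is captured on reaching the optimum. Alternatively, one value of $S_n$ of order $1/x$ throws it over the optimum. For small errors, these two events turn out to have the same frequency. The result is the equation $\cos 2\pi\rho=1/2$, and hence the exponent $1/6$.

Several ideas from probability are related. Biane and Yor (1987) showed that the principal value of the integral of the reciprocal of Brownian motion, read at inverse local time, is a Cauchy process. The familiar persistence exponent for odd additive functionals is $1/4$ (Sinai 1992; Isozaki and Kotani 2000). Ours is smaller because a crossing need not end the search. Arccosine exponents also occur for Cauchy processes that survive each crossing with a prescribed probability (Budd 2018; Kyprianou, Pardo, and Vidmar 2021). Here that probability has to be derived from the recursion. We use the splitting construction of Athreya and Ney (1978) and Nummelin (1978), and weighted power Lyapunov functions as in Menshikov, Petritis, and Wade (2016).

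Section 2 states the results, Section 3 proves them, and Section 4 evaluates the exponent for a newsvendor cost.

## 2 PROBLEM FORMULATION AND MAIN RESULTS

We wish to minimize $f:\mathbb Z\to\mathbb R$. Let $[x]$ be the integer nearest to $x$, with any rule for ties, and put

$$g(x)=f(\lfloor x\rfloor+1)-f(\lfloor x\rfloor),\qquad q(x)=f([x]+1)-2f([x])+f([x]-1).$$

Iteration $n$ observes the five values of $f$ appearing in $g(\theta_n)$ and $q(\theta_n)$. The additive errors $\varepsilon_{n,1},\dots,\varepsilon_{n,5}$, $n\ge1$, are independent and identically distributed. Write

$$\eta_n=\varepsilon_{n,1}-\varepsilon_{n,2},\qquad \zeta_n=\varepsilon_{n,3}-2\varepsilon_{n,4}+\varepsilon_{n,5}.$$

**Algorithm**

1. Fix $c>0$ and $\theta_1\in\mathbb R$, and let $S_0=0$.
2. For $n=1,2,\dots$, report $[\theta_n]$ and compute
$$S_n=S_{n-1}+q(\theta_n)+\zeta_n,\qquad \theta_{n+1}=\theta_n-c\,\frac{g(\theta_n)+\eta_n}{S_n}.$$

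We use the following assumptions.

- **B1.** The errors have mean zero and a bounded density that is positive on an open interval of finite length $r$ and zero elsewhere.
- **B2.** $f$ is convex, that is, $q\ge0$, and has a unique minimizer $\theta_*$.
- **B3.** For some constant $C$ and all real $x$,
$$|g(\theta_*+x)|\le C(1+|x|)\quad\text{and}\quad |g(\theta_*+x)|\le C|g(\theta_*-x)|.$$
- **B4.** There are $\beta_+,\beta_->0$ with $g(x)=\beta_+$ and $g(-x)=-\beta_-$ for all large $x$.

Under B1, almost surely $S_n\ne0$ and $\theta_{n+1}\notin\frac12\mathbb Z$ for all $n\ge1$. Off the integers, $g$ is the difference used by Lim (2009). Under B2, bounded slopes imply B3, so B4 implies B3.

**Theorem 1** *Under B1–B3, for every $c$ and $\theta_1$, we have $\theta_n\to\theta_*$ with probability one, and $|\theta_n-\theta_*|=O_p(1/n)$.*

Let $T=\sup\{n:[\theta_n]\ne\theta_*\}$, with $\sup\emptyset=0$. Under B4, define

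$$d_\pm=E|\beta_\pm+\eta_1|,\qquad p_\pm=\frac{d_\pm}{\beta_\pm+d_\pm},\qquad \rho=\frac1{2\pi}\arccos\sqrt{p_+p_-}.\tag{3}$$

Since $d_\pm\ge\beta_\pm$, we have $0<\rho\le1/6$. Equality holds exactly when $r\le\min(\beta_+,\beta_-)$.

**Theorem 2** *Assume B1, B2, and B4, and let $c>0$.*

*(a) For each $\rho'\in(0,\rho)$, there is a constant $C$ such that, for all $\theta_1$ and $n$,*
$$P(T\ge n)\le C\left(\frac{(1+|\theta_1-\theta_*|)^2}{n}\right)^{\rho'}.$$

*(b) If $q(\theta_1)<2r$, in particular if $q(\theta_1)=0$, then*
$$\lim_{n\to\infty}\frac{\log P([\theta_n]\ne\theta_*)}{\log n}=\lim_{n\to\infty}\frac{\log P(T\ge n)}{\log n}=-\rho.$$

Under the same assumptions, the truncated recursion (1) with fixed $a$ and $c$ moves at most $O(\log n)$ in $n$ steps. It therefore needs a time exponential in the initial distance. Removing the truncation makes this time at most quadratic, in probability, at the price of a heavy tail.

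**Theorem 3** *Assume B1. Let $f$ be even, with slopes $g_k=f(k+1)-f(k)$, $k\ge0$, that are positive and have period $J$. Suppose that $\sup q<2r$ and*
$$\sum_{k=1}^J\left(\frac{g_k}{g_{k-1}}-\frac{g_{k-1}}{g_k}\right)<0.\tag{4}$$
*Then $P(|\theta_n|\to\infty)>0$ for every $c$ and $\theta_1$.*

The slopes $1,2,4,1,2,4,\dots$ with $r>1$ give an example, since the sum in (4) is $-3/4$. This objective meets the hypotheses of Theorem 1 of Lim (2009). Condition (4) comes from discreteness: the sum is twice the integral of $q/g$ over a period, whereas $f''/f'$ integrates to zero when $f'$ is smooth, positive, and periodic.

## 3 PROOFS

Take $\theta_*=0$, $K=2r$, and $v=\operatorname{Var}\zeta_1$. The density $\phi$ of $\zeta_1$ is continuous and is positive exactly on $(-K,K)$. The letters $C$ and $\delta$ denote positive constants that may change from line to line. Until the proof of Theorem 3 we assume B1–B3, so that $\beta_0=\inf|g|$ and $q_0=q(0)$ are positive.

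The pair $(\theta_n,S_n)$ is a Markov chain. In the lemmas, we start it at time $0$ from a state $(x,s)$ with $s\neq0$. Let $\mathcal G_n$ be the history up to and including $(\theta_n,S_n)$, before $\eta_n$ is drawn. Put $\xi_n=\operatorname{sgn}(\theta_n)\eta_n$, with $\operatorname{sgn}0=1$. Given $\mathcal G_n$, this variable has the symmetric law of $\eta_1$, and $E(e^{u\xi_n}\mid\mathcal G_n)\le e^{u^2K^2/2}$. If a step does not change the sign of the iterate, then

$$|\theta_{n+1}|=|\theta_n|-c\,\frac{|g(\theta_n)|+\xi_n}{S_n}.\tag{5}$$

The first lemma shows that the optimum captures the iterate when $S_n$ is large. It uses an exponential drift argument in the manner of Hajek (1982).

**Lemma 1** *There are $\omega\in(0,1/4)$ and $\delta_0>0$ with the following property. For $|x|\le\omega$ and $s\ge1$, let*
$$\chi=\inf\{n:|\theta_n|>2\omega\ \text{ or }\ S_n<(s+q_0n)/2\}.$$
*Then*
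$$E\big[e^{\delta_0(s+n)|\theta_n|};\chi\ge n\big]\le e^{\delta_0\omega s}+C,\qquad P(\chi=n)\le Ce^{-\delta(s+n)}.$$

**Proof** For $n<\chi$ we have $[\theta_n]=0$. Hence $a_n=c(s+n+1)/S_n$ lies in $[c_1,c_2]$, and $(s+n+1)|\theta_{n+1}-\theta_n|\le c_3$, for positive constants $c_i$ independent of $s$ and $\omega$.

Put $Y_n=(s+n)|\theta_n|$. If $Y_n\le c_3$, then $Y_{n+1}\le2c_3+1$. Otherwise (5) applies and gives
$$Y_{n+1}\le Y_n+2\omega-a_n(\beta_0+\xi_n).$$
Choose $\omega\le c_1\beta_0/4$ and then $\delta_0$ small. On $\{\chi>n\}$,
$$E(e^{\delta_0Y_{n+1}}\mid\mathcal G_n)\le e^{-\delta_0c_1\beta_0/4}e^{\delta_0Y_n}+C.$$
Iteration proves the first bound, and Markov's inequality then bounds $P(\chi=n,|\theta_n|>2\omega)$. On the rest of $\{\chi=n\}$ we have $\sum_{i=1}^n\zeta_i<-(s+q_0n)/2$, and Hoeffding's inequality applies. □

For a level $M$ to be chosen, let $G=\{(x,s):|x|\le\omega,\ s\ge M\}$, and let $\tau_G$ be its hitting time. Define
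$$V(x)=\int_0^{|x|}\frac{du}{g(u)}.$$
This is a concave, increasing function of $|x|$, and it is unbounded by B3. Put $\lambda=1+K+\sup q$ if B4 holds, and $\lambda=1$ otherwise.

**Lemma 2** *Let $\tau=\tau_G\wedge\inf\{n:S_n<M\}$. There is $\mu>0$ such that, if $M$ is large enough and $s\ge M$, then $\tau<\infty$ almost surely and*
$$E\exp\Big(\lambda\sum_{i<\tau}\frac1{S_i}\Big)\le e^{\mu V(x)},\qquad P\Big(\max_{n\le\tau}V(\theta_n)>V(x)+y\Big)\le e^{-\mu y}.$$

**Proof** For large $M$, B3 rules out a change of sign in any step taken before $\tau$. By (5) and concavity,
$$V(\theta_{n+1})-V(\theta_n)\le-\frac c{S_n}\,\frac{|g(\theta_n)|+\xi_n}{g(|\theta_n|)}.$$
By B3, we can choose $\mu$ with $\mu c|g(z)|/g(|z|)\ge2\lambda$ for all $z$. The conditional mean of $e^{\mu(V(\theta_{n+1})-V(\theta_n))}$ is then at most $\exp(-2\lambda/S_n+C/S_n^2)$. Thus, for large $M$,
$$\exp\Big(\mu V(\theta_{n\wedge\tau})+\lambda\sum_{i<n\wedge\tau}\frac1{S_i}\Big)$$
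is a supermartingale, which gives both bounds.

This supermartingale is almost surely bounded. On $\{\tau=\infty\}$, it follows that $\sum1/S_i<\infty$ and that $\theta_n$ is bounded. The latter gives $S_n=O(n)$, a contradiction. □

Fix $M\ge2K+2$ so large that Lemma 2 holds and, from every state in $G$,

$$P(\chi<\infty)\le\tfrac12,\qquad |\theta_\chi|\le1\ \text{ and }\ 1\le S_\chi\le s+C\chi\ \text{ on }\{\chi<\infty\}.\tag{6}$$

Let $M'=M+3K$. Divide time into alternating phases. A *high phase* ends when $S_n<M$, and a *low phase* ends when $S_n\ge M'$. The first phase is low if $s<M$ and high otherwise. Every later low phase starts in $[M-K,M)$.

We call $\tilde S_n=S_0+\zeta_1+\dots+\zeta_n$ the *free walk*. The *occupation measure* of a sequence assigns to each set the expected number of terms lying in it.

We will use the function
$$\kappa(z)=E(z+\zeta_1)^+-z^+=E(z+\zeta_1)^--z^-.$$
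It is continuous, nonnegative, positive at $0$, and zero outside $(-K,K)$. Its integral is $v/2$. In particular,

$$\phi(z-y)\le C\int_{z-K}^{z+K}\kappa(y-a)\,da.\tag{7}$$

**Lemma 3** *Let a low phase start at $s$ and have length $\nu$. Put $u=1+|s|+1/|s|$.*

*(a) On $(-\infty,M'+K]$, the occupation measure of $S_1,\dots,S_\nu$ has density at most $C(1+|s|\wedge|z|)$ at $z$.*

*(b) $E(\nu\wedge n)\le C(1+|s|)\sqrt n$. In particular, $\nu<\infty$ almost surely.*

*(c) For $y\ge2$, $E\min\big(\sum_{i<\nu}1/|S_i|,\ uy\big)\le Cu\log y$.*

*The same bounds hold for either type of phase of the free walk, with (a) valid on the whole line.*

**Proof** Let $\bar S_n=S_{n-1}+q(\theta_n)\ge S_{n-1}$, which is known before $\zeta_n$ is drawn. For $a\le M'+2K$, put $\psi(z)=\max(a,\min(z,M'+4K))$. For $1\le n\le\nu$, averaging over $\zeta_n$ gives
$$\int\psi(\bar S_n+z)\phi(z)\,dz\ge\psi(S_{n-1})+\kappa(\bar S_n-a).$$
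Indeed, if $\bar S_n\le M'+3K$, the left side equals $\max(a,\bar S_n)+\kappa(\bar S_n-a)$. Otherwise it is at least $M'+2K$, and the $\kappa$ term vanishes. Summing,
$$E\sum_{n=1}^{\nu}\kappa(\bar S_n-a)\le M'+4K-\max(a,s).$$
Together with (7), this proves (a).

The same calculation with $a=-\infty$ shows that $(M'+4K-S_{n\wedge\nu})^+$ is a supermartingale. Hence

$$P\Big(\inf_{n\le\nu}S_n\le-y\Big)\le C(1+|s|)/y.\tag{8}$$

For (b), apply (8) with $y=\sqrt n$, and use (a) to count the visits to $[-\sqrt n,M']$.

For (c), the initial term is at most $u$. By (8) and (a), the probability that some $S_i$ with $1\le i<\nu$ lies below $-uy$ or within $1/(uy)$ of zero is at most $C/y$. The sum over the other values has mean at most
$$C\int_{1/(uy)}^{uy+M'}(1+u\wedge z)\frac{dz}z\le Cu\log y.$$

For the free walk, set $q=0$ in this argument, and reflect the line to treat high phases. □

**Proof of Theorem 1** We first show that, for $s\ge M'$,

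$$P(\tau=\tau_G)\ge\frac{\delta}{1+V(x)}.\tag{9}$$

Let $L=C_1(1+V(x))$, where $C_1\ge2M'$ is large, and let $\sigma=\inf\{n:S_n<M\}$. Since $S_n\ge\tilde S_n$, optional stopping for the free walk shows that $S_n$ reaches $[L,\infty)$ before $\sigma$ with probability at least $3K/L$.

Suppose that it does, and let $N$ count the times from then until just before $\sigma$ at which $S_n\le L+K$. The process $((L-S_n)^+)^2$ starts from zero and has conditional drift at most $v\mathbf 1\{S_n\le L+K\}$. At $\sigma$ it exceeds $L^2/4$. By optional stopping, the conditional probability of $\{\sigma<\infty,\ N\le L^2/(8v)\}$ is at most $1/2$.

Thus, with probability at least $3K/(2L)$, either $\sigma=\infty$ or $\sum_{i<\sigma}1/S_i\ge L/(16v)$. On this event, either $\tau=\tau_G$ or $\sum_{i<\tau}1/S_i\ge L/(16v)$. By Lemma 2, the last inequality has probability at most $\exp(\mu V(x)-L/(16v))$. This is at most $K/L$ for large $C_1$, so (9) follows.

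Next, fix a starting state and suppose that $P(\tau_G=\infty)=p>0$. Constants in this paragraph may depend on that state and on $p$. Let $t_j$ be the end of the $j$th low phase, and let $\Lambda_j=\{t_j<\infty,\ t_j\le\tau_G\}$. Lemmas 2 and 3 give $P(\Lambda_j)\ge p$. By concavity and B3, every step satisfies
$$V(\theta_{n+1})\le V(\theta_n)+C/|S_n|.$$
Apply Lemma 3(c) to the low phases and Lemma 2 to the high phases. For $j\ge2$, this gives
$$E[V(\theta_{t_j})\wedge j^2;\Lambda_j]\le Cj\log j.$$
Markov's inequality gives $P(\Lambda_j,\ V(\theta_{t_j})\le C'j\log j)\ge p/2$ for a constant $C'$ and all large $j$. By (9), $\tau_G$ falls in the high phase starting at $t_j$ with probability at least $\delta/(j\log j)$. These events are disjoint and the series diverges, a contradiction. Hence $G$ is reached almost surely from every state.

On reaching $G$, start a *trial*, and call it successful if $\chi=\infty$. After a failure, wait for $G$ and start another trial. By (6), some trial succeeds almost surely. The first bound in Lemma 1 and the Borel–Cantelli lemma give $\theta_n\to0$.

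Finally, for $n\ge2n_0$, the probability that $n|\theta_n|>y$ and that the successful trial starts by time $n_0$ with $S\le s_0$ is at most $C(n_0,s_0)e^{-\delta_0y/2}$. Taking $n_0$ and $s_0$ large proves that $n\theta_n$ is tight. □

We now assume B4. Fix $A\ge1$ such that $q(x)=0$ and $g(x)=\pm\beta_\pm$ for $\pm x>A$. Both $g$ and $q$ are bounded.

To create regeneration times, put
$$W=[M+K,M+2K],\qquad W_0=[M+5K/4,M+7K/4],\qquad \phi_0=\min_{|z|\le3K/4}\phi(z).$$
If $\bar S_n\in W$ and $S_n\in W_0$, *mark* time $n$ with probability $\phi_0/\phi(\zeta_n)$, using an independent uniform variable that we include in $\mathcal G_n$. Given everything before $\zeta_n$, a time with $\bar S_n\in W$ is marked with probability $\phi_0K/2$. Given also that it is marked, $S_n$ is uniform on $W_0$.

Let $\ell\ge1$ be the first marked time. Write $P_x$ and $E_x$ when $\theta_0=x$ and $S_0$ is uniform on $W_0$. Mark the free walk by the same rule with $q=0$ and the same uniform variables, and call its first mark $\tilde\ell$. The two walks and their marks agree as long as $|\theta_n|>A$.

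We have $\bar S_{n+1}\ge\bar S_n-K$. Hence every completed high phase that starts at or above $M'$ contains a time with $\bar S_n\in W$. For either walk, therefore,

$$P(\text{the $j$th phase starts before the first mark})\le Ce^{-\delta j}.\tag{10}$$

**Lemma 4** *Let $\ell^*=\ell\wedge\tau_G$ and $u=1+s^-+1/|s|$.*

*(a) $E(\ell^*\wedge n)$ and $E(\tilde\ell\wedge n)$ are at most $C(1+|s|)\sqrt n$.*

*(b) For $y\ge2$, $P(\max_{i\le\ell^*}|\theta_i|>|x|+uy)\le C(\log y)/y$. Hence, for $0<\alpha<1$,*
$$E\max_{i\le\ell^*}|\theta_i|^\alpha\le C_\alpha(|x|+u)^\alpha.$$

*(c) The occupation measure of $\tilde S_1,\dots,\tilde S_{\tilde\ell}$ has density at most $C(1+|s|\wedge|z|)$. If $S_0$ is uniform on $W_0$, the occupation measure of $\tilde S_0,\dots,\tilde S_{\tilde\ell-1}$ is $m\,dz$ for a constant $m>0$.*

**Proof** Every phase after the first starts with $S$ in $[M-K,M'+\lambda]$. By (10), we may therefore sum bounds for individual phases.

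For (a), Lemma 3 covers everything except high phases of the actual chain, stopped at $\tau_G$. In such a phase, let $\nu=\tau\wedge\inf\{i:|\theta_i|\le A\}$. The walk is free before $\nu$, so $E(\nu\wedge n)\le Cs\sqrt n$ and $ES_\nu\le s+\sup q$. Since $S_{\nu+i}\le S_\nu+\lambda i$,
$$\lambda\sum_{\nu\le i<\tau}\frac1{S_i}\ge\log\Big(1+\frac{\lambda(\tau-\nu)}{S_\nu}\Big).$$
Lemma 2 gives $E(\tau-\nu\mid\mathcal G_\nu)\le e^{\mu V(A)}S_\nu$, and (a) follows.

For (b), the largest increase of $|\theta_i|$ in a stopped high phase has bounded mean, by Lemma 2 and the boundedness of $g$. In a low phase it is at most $C\sum1/|S_i|$. By Lemma 3(c), the total increase, capped at $uy$, has mean at most $Cu\log y$. Apply Markov's inequality.

The first claim in (c) follows from Lemma 3(a). With a uniform start, $\tilde S_{\tilde\ell}$ has the law of $S_0$. The occupation measure is thus invariant under convolution with $\phi$, and has a bounded continuous density. By the theorem of Choquet and Deny (1960), a bounded continuous function invariant under convolution with a probability density on $\mathbb R$ is constant. □

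Let $Z=\theta_\ell$ if $\ell\le\tau_G$, and $Z=0$ otherwise. Let $Z'=\theta_\ell$ if $\ell<\infty$ and $|\theta_i|>A$ for all $i\le\ell$, and $Z'=0$ otherwise. Then $|Z'|\le|Z|$, so Lemma 4(b) bounds both. The next lemma identifies the exponent.

**Lemma 5** *Let $0<\alpha<1$, and put $h(x)=\sqrt{p_\pm}\,|x|^\alpha$ for $\pm x\ge0$. There are constants $C_\pm>0$ such that*
$$\lim_{x\to\pm\infty}|x|^{1-\alpha}\big(E_xh(Z)-h(x)\big)=C_\pm\big(\sqrt{p_+p_-}-\cos\pi\alpha\big).$$
*The same holds for $Z'$.*

**Proof** We treat $x\to+\infty$, the other case being its mirror image. The argument applies equally to $Z$ and $Z'$. Fix $t\in(0,1)$ and put $L=tx$. We let $x\to\infty$ and then $t\to0$. Constants $C$ depend on neither.

Let $\sigma=\inf\{i:|\tilde S_i|\notin[1/L,L]\}$. Split $F=\{\sigma<\tilde\ell\}$ into $F_+$, $F_-$, and $F_0$, according as $\tilde S_\sigma>L$, $\tilde S_\sigma<-L$, or $|\tilde S_\sigma|<1/L$. Since $\tilde\ell$ is finite and the walk avoids zero, $P(F)\to0$. Put $D_i=\beta_++\eta_i$ and
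$$\Gamma=\sum_{i<\sigma\wedge\tilde\ell}\frac1{|\tilde S_i|},\qquad U=1-\frac cx\sum_{i<\sigma\wedge\tilde\ell}\frac{D_i}{\tilde S_i},\qquad w(z)=\frac{\mathbf 1\{1/L\le|z|\le L\}}z.$$

*Step 1: probabilities of the three events.* Stop the martingale $\tilde S_n^+-\sum_{i<n}\kappa(\tilde S_i)$ at $\sigma\wedge\tilde\ell$. Since $\tilde S_{\tilde\ell}$ has the law of $S_0$,
$$E[\tilde S_\sigma^+-\tilde S_{\tilde\ell}^+;F]=E\sum_{i<\sigma\wedge\tilde\ell}\kappa(\tilde S_i).$$
The left side is $LP(F_+)+o(1)$. By Lemma 4(c), the right side increases to $mv/2$. Using negative parts as well, we get

$$LP(F_\pm)\to mv/2.\tag{11}$$

On $(-1/L,1/L)$, the occupation measure $m\,dz$ is the sum of $P(F_0,\tilde S_\sigma\in dz)$ and the contribution of times after $\sigma$. The latter has mass at most $CP(F)/L$. Hence

$$L\,P(F_0,\ L\tilde S_\sigma\in dz)\to m\,dz\quad\text{on }(-1,1)\tag{12}$$

in total variation, and the left side is at most $m\,dz$.

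Lemma 4(c) and the Markov property also give

$$E\Gamma^2\le m\int w^2+C\iint|w(y)w(z)|\big(1+\sqrt{|yz|}\big)\,dy\,dz\le CL.\tag{13}$$

For $i<\sigma\wedge\tilde\ell$ we have $P(F_0\mid\mathcal G_i)\le C/L$, and so

$$E[\Gamma;F_0]\le(C/L)\,E\Gamma\le C(\log L)/L.\tag{14}$$

*Step 2: long excursions.* On $F_\pm$, let $\nu$ be the first time after $\sigma$ with $|\tilde S_\nu|\le M'$. The free walk has no mark in $(\sigma,\nu]$. Let $\mathcal B$ be Brownian motion with variance parameter $v$, started at $1$ and stopped on hitting zero at time $T_0$. Conditionally on $\mathcal G_\sigma$, and uniformly in the overshoot,

$$\frac1L\sum_{\sigma\le i<\nu}\Big(\frac1{|\tilde S_i|},\,|w(\tilde S_i)|\Big)\ \Rightarrow\ (I,I'):=\int_0^{T_0}\big(1,\mathbf 1\{\mathcal B_u\le1\}\big)\frac{du}{\mathcal B_u}.\tag{15}$$

For the sums stopped when $|\tilde S_i|$ first falls below $\gamma L$, the corresponding convergence follows from Donsker's theorem. By Lemma 3(c), the remaining normalized sums, capped at $1$, have mean at most $C\gamma\log(1/\gamma)$ for large $L$. Letting $\gamma\to0$ proves (15).

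The time change by $\int du/\mathcal B_u$ turns $\mathcal B$ into the branching diffusion with generator $(vz/2)\,d^2/dz^2$, and $I$ into its extinction time. Started at $1$, this diffusion is extinct by time $y$ with probability $e^{-2/(vy)}$ (Feller 1951). Hence $Y=c\beta_+tI$ has density

$$a\,y^{-2}e^{-a/y},\quad y>0,\qquad\text{where } a=2c\beta_+t/v.\tag{16}$$

We next show that

$$xE(U-1)\to0.\tag{17}$$

Since $w$ is odd, $E\sum_{i<\tilde\ell}w(\tilde S_i)=0$. The $\eta_i$ are independent of the marked free walk, so
$$xE(U-1)=c\beta_+E\Big[\sum_{\sigma\le i<\tilde\ell}w(\tilde S_i);F\Big].$$
By Lemma 4(c), the event $F_0$ contributes $O((\log L)/L)$, and so do the terms with $i\ge\nu$ on $F_\pm$.

For $\sigma\le i<\nu$ we have $|w(\tilde S_i)|\le1$. From any such time, the remaining sum of $|w|$ has mean at most $CL$. Thus the second coordinate in (15) has bounded second moment, and its conditional mean tends to $EI'$. By (11), the contributions of $F_+$ and $F_-$ tend to $\pm c\beta_+(mv/2)EI'$. They cancel, which proves (17).

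Put $R=h(Z/x)-h(1)-h'(1)(U-1)$. By homogeneity and (17), it remains to find the limit of $xER$.

*Step 3: negligible contributions.* Let $\Omega=\{c(\beta_++K)\Gamma\le x/2\}$. On $\Omega$, for $x>2A$, the two walks agree through time $\sigma\wedge\tilde\ell$. The iterate at that time is $xU$, with $|U-1|\le1/2$.

On $\Omega\setminus F$ we have $Z=xU$, so $|R|\le C\Gamma^2/x^2$. On $\Omega^c$, stop at the first $j$ with $c(\beta_++K)\sum_{i\le j}1/|\tilde S_i|>x/2$. At that time the walks still agree, $|\theta_j|\le3x/2$, and $1/L\le|S_j|\le L$. Lemma 4(b) gives $E(h(Z/x)\mid\mathcal G_j)\le C$. Also, $1+|U-1|\le C\Gamma^2/x^2$ on $\Omega^c$. By (13),

$$xP(\Omega^c)\le Ct,\qquad xE\big[|R|;(\Omega\cap F)^c\big]\le Ct.\tag{18}$$

*Step 4: contribution of $F_\pm$.* Define $\Phi_\pm(u)=Eh((u\mp Y)^+)$. We claim that, uniformly on $\Omega\cap F_\pm$,

$$E(h(Z/x)\mid\mathcal G_\sigma)-\Phi_\pm(U)\to0.\tag{19}$$

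By Lemma 4(a) and (c), the sum $\sum_{1\le i<\tilde\ell}1/|\tilde S_i|$ is tight, uniformly over starts in $[-M',M']$. Thus, once the walk is in this interval and the iterate is at a distance of order $x$ from zero, its further displacement before the mark is $O_p(1)$.

To prove (19), it suffices to consider sequences of states with $U\to u\in[1/2,3/2]$. The martingale $\sum\eta_i/\tilde S_i$, run from $\sigma$ to $\nu$, has variance $O(\log L)$ by Lemma 4(c). Therefore the sequence
$$U-\frac cx\sum_{\sigma\le i<j}\frac{D_i}{\tilde S_i},\qquad \sigma\le j\le\nu,$$
is uniformly within $o_p(1)$ of a monotone sequence. By (15), its endpoint converges in law to $u\mp Y$, which is almost surely nonzero. The sequence equals $\theta_j/x$ as long as the iterate stays above $A$.

If the limiting endpoint is positive, the iterate stays of order $x$ until the mark, and $Z/x$ has that limit. If it is negative, we are on $F_+$. The iterate then moves in bounded steps and enters $(A,A+C]$ while $S\ge M$. From there $Z$ is tight by Lemma 4(b), so $Z/x\to0$ in probability. Hence $Z/x\Rightarrow(u\mp Y)^+$. Lemma 4(b), with an exponent in $(\alpha,1)$, gives uniform integrability and proves (19).

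Let $e(t)=\max_\pm\sup_{|u-1|\le1/2}|\Phi_\pm'(u)-h'(u)|$. As $t\to0$, we have $Y\to0$ in probability, its density is at most $Ct/y^2$, and the singularity of $h'$ is integrable. Hence $e(t)\to0$. On $\Omega$,
$$|\Phi_\pm(U)-\Phi_\pm(1)-h'(1)(U-1)|\le C(U-1)^2+e(t)|U-1|.$$
By (11), (13), and the Cauchy–Schwarz inequality, $xE[|U-1|;F_\pm]\le C$. Thus, up to $O(t+e(t))+o(1)$, the events $\Omega\cap F_\pm$ together contribute to $xER$ the amount $\frac{mv}{2t}(\Phi_+(1)+\Phi_-(1)-2h(1))$. By (16), this equals

$$mc\beta_+\int_0^\infty\big[h(1+y)+h((1-y)^+)-2h(1)\big]e^{-a/y}\,\frac{dy}{y^2}.\tag{20}$$

*Step 5: contribution of $F_0$.* Condition on $F_0$. By (12) and (14), $U\to1$ in mean, the probability of $\Omega$ tends to one, and $L\tilde S_\sigma$ converges in law to a uniform variable $X$ on $(-1,1)$. Hence
$$\theta_{\sigma+1}/x\Rightarrow1-ctD/X,$$
where $D$ is independent of $X$ and has the law of $\beta_++\eta_1$. The limit is almost surely nonzero, so the further displacement is $O_p(1)$, and $Z/x$ has the same limit. Uniform integrability of $h(Z/x)$ on $\Omega$ follows from Lemma 4(b) and the density bound in (12).

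The density of $ctD/X$ is $ct\,E[|D|;ct|D|<|y|]/(2y^2)$, and $xP(F_0)\to2m/t$. The limiting contribution of $\Omega\cap F_0$ is therefore

$$mc\int_0^\infty\big[h(1+y)+h(1-y)-2h(1)\big]\,E\big[|D|;ct|D|<y\big]\,\frac{dy}{y^2}.\tag{21}$$

*Step 6: the limit.* We use the two integrals
$$\int_0^\infty\frac{(1+y)^\alpha+((1-y)^+)^\alpha-2}{y^2}\,dy=-\pi\alpha\cot\pi\alpha,\qquad \int_1^\infty\frac{(y-1)^\alpha}{y^2}\,dy=\frac{\pi\alpha}{\sin\pi\alpha}.$$
The second is a beta integral. Integration by parts reduces the first to Euler's formula $\mathrm{p.v.}\int_0^\infty z^{\alpha-1}(1-z)^{-1}dz=\pi\cot\pi\alpha$.

Let $t\to0$ in (18), (20), and (21). Dominated convergence gives
$$\lim_{x\to\infty}xER=\frac{mc\pi\alpha}{\sin\pi\alpha}\Big(d_+\sqrt{p_-}-(\beta_++d_+)\sqrt{p_+}\cos\pi\alpha\Big).$$
Since $d_+=(\beta_++d_+)p_+$, this has the stated form. □

**Proof of Theorem 2** (a) Choose $2\rho'<\alpha<2\rho$. By Lemma 5, there is $A'$ such that
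$$E_zh(Z)\le h(z)-\delta|z|^{\alpha-1}\quad\text{for }|z|\ge A'.$$

For $|z|<A'$, Lemma 4(b) gives $E_zh(Z)\le C$. We also have $P_z(Z=0)\ge\delta$. To see this, require $\zeta_{i+1}>3K/4$ and $\xi_i\ge0$ for a fixed large number of steps. No mark occurs during these steps. By (5), $|\theta_i|$ decreases by at least $c\beta_0/(M'+\lambda i)$ per step until $G$ is hit, and the sum of these decrements diverges.

For a large constant $C_2$, the function $H(z)=h(z)+C_2\mathbf 1\{z\ne0\}$ therefore satisfies

$$E_zH(Z)\le H(z)-\delta(1+|z|)^{\alpha-1}\quad\text{for all }z\ne0.\tag{22}$$

Start from $(x,s)$. Let $Z_j$ be the iterate at the $j$th mark if that mark occurs by time $\tau_G$, and zero otherwise. Let $N$ count the nonzero $Z_j$. For $y\ge1$, the maximal inequality and summation of (22) give
$$P\Big(\sup_j|Z_j|>y\Big)\le Cy^{-\alpha}EH(Z_1),\qquad E\#\{j:0<|Z_j|\le y\}\le Cy^{1-\alpha}EH(Z_1).$$
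Hence $E(N\wedge y)\le Cy^{1-\alpha}EH(Z_1)$.

Take $y=\lceil\sqrt n\rceil$. Applying Lemma 4(a) at the start and at each mark,
$$E(\tau_G\wedge n)\le C(1+|s|)\sqrt n+C\sqrt n\,E(N\wedge y)+nP(N>y).$$
Lemma 4(b) bounds $EH(Z_1)$, and Markov's inequality gives

$$P(\tau_G\ge n)\le C\big(1+|x|^\alpha+|s|+|s|^{-\alpha}\big)n^{-\alpha/2}.\tag{23}$$

In the algorithm, $S_1$ is bounded and has a bounded density, uniformly in $\theta_1$. The waiting time for the first trial thus has tail at most $C(1+|\theta_1|)^\alpha n^{-\alpha/2}$.

Let $T'$ be the time from the start of the first trial to the start of the successful one. A trial started at level $s$ contributes to $T'$ only if it fails. By Lemma 1, (6), and (23), its contribution, including the return to $G$, has conditional $\rho'$th moment at most
$$\sum_{n\ge1}Ce^{-\delta(s+n)}(1+s+n)\le C.$$
The $j$th trial takes place with probability at most $2^{1-j}$. Since $\rho'<1$, subadditivity gives $E(T')^{\rho'}\le C$. Now $T$ is at most the first waiting time plus $T'$, so
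$$P(T\ge n)\le C\big((1+|\theta_1|)^2/n\big)^{\alpha/2}+Cn^{-\rho'}.$$
This proves (a) for $n\ge(1+|\theta_1|)^2$. For smaller $n$, (a) is trivial.

(b) By (a), it suffices to bound $P([\theta_n]\ne0)$ from below. Choose $2\rho<\alpha<1$ and $\gamma>0$. By Lemma 5, there is $A'>A$ such that
$$E_zh(Z')\ge h(z)+\delta|z|^{\alpha-1}\quad\text{for }|z|\ge A'.$$
Uniformly in $A'\le|z|\le y$, Lemma 4(b) gives
$$E_z[h(Z');|Z'|>y^{1+\gamma}]\le Cy^{(1+\gamma)(\alpha-1)}\log y=o(y^{\alpha-1}).$$

Consider the chain of iterates at successive marks, sent to zero once the iterate visits $[-A,A]$. Stop it when its absolute value leaves $[A',y]$. For large $y$, the function $h(z)\mathbf 1\{|z|\le y^{1+\gamma}\}$ of this chain is a bounded submartingale whose drift before stopping is bounded away from zero. The chain therefore stops almost surely, and
$$h(z)\le\max_{|u|\le A'}h(u)+y^{\alpha(1+\gamma)}P_z(\text{exit above }y).$$
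Thus there is $A''$ with the following property. From any mark with $|z|\ge A''$, the iterate reaches a mark with $|\theta|>y$, without visiting $[-A,A]$, with probability at least $y^{-\alpha(1+\gamma)}$.

Take $y=n^{1/2+\gamma}$. For every $a$,
$$E\sum_{i<n}\kappa(\tilde S_i-a)=E(\tilde S_n-a)^+-E(S_0-a)^+\le\sqrt{vn}.$$
By (7), the occupation density of $\tilde S_1,\dots,\tilde S_n$ is at most $C\sqrt n$. A visit to $(-1/n,1/n)$ thus has probability $O(n^{-1/2})$. The other terms of $\sum_{i\le n}1/|\tilde S_i|$ have total mean $O(\sqrt n\log n)=o(y)$. Hence, from a mark with $|\theta|>y$, the iterate avoids $[-A,A]$ for $n$ more steps with probability tending to one.

It remains to reach a mark with $|\theta|\ge A''$. Since $0\le q(\theta_1)<K$, the density of $S_1$ is positive near zero. With positive probability, $S_1$ is positive and so small that $|\theta_2|$ exceeds any prescribed constant. Next require $\zeta_i\in(K/2,3K/4)$ until $S_i\in W$, and require a mark at the following step. This has positive probability, takes boundedly many steps, and moves the iterate a bounded distance. So some fixed time $n_0$ is, with positive probability, a mark with $|\theta_{n_0}|\ge A''$.

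Combining these three stages, for large $n$ we have
$$P([\theta_n]\ne0)\ge\delta\,n^{-\alpha(1+\gamma)(1/2+\gamma)}.$$
Let $\gamma\downarrow0$ and $\alpha\downarrow2\rho$ to finish the proof. □

**Proof of Theorem 3** On $[1,\infty)$, both $g$ and $q$ are periodic. The integral of $q/g$ over a period is
$$\frac12\sum_{k=1}^J(g_k-g_{k-1})\Big(\frac1{g_{k-1}}+\frac1{g_k}\Big),$$
which is negative by (4). For small $\delta$, the step function $(q+\delta)/(cg)$ thus has a smooth periodic majorant with mean zero. Integrating that majorant gives a smooth periodic $\psi$ with $cg\psi'-q\ge\delta$ on $[1,\infty)$.

Put $R_n=-S_{n-1}e^{\psi(\theta_n)}$. When $R_n$ is large, Taylor's formula gives
$$R_{n+1}-R_n=e^{\psi(\theta_n)}\big[c\psi'(\theta_n)(g(\theta_n)+\eta_n)-q(\theta_n)-\zeta_n\big]+O(1/R_n).$$
Hence, while $\theta_n\ge1$ and $R_n$ exceeds a constant $R_*$, these increments are bounded. Their conditional mean, given the first $n-1$ iterations, is at least some $\delta_1>0$.

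Suppose that $\theta_{n_0}\ge2$ and $R_{n_0}=y\ge2R_*$. Stop at the first $j$ with $\theta_{n_0+j}<1$ or $R_{n_0+j}<(y+\delta_1j)/2$. By Azuma's inequality, the probability of stopping for the second reason is at most
$$\sum_{j\ge1}\exp\big(-(y+\delta_1j)^2/(Cj)\big),$$
which tends to zero as $y\to\infty$.

Before stopping, $S_{n_0+j}\le-\delta(y+j)$. The iterate moves by the positive terms $cg(\theta_n)/|S_n|$ and by a martingale of total variance $O(1/y)$. By Doob's inequality, stopping for the first reason has probability $O(1/y)$. For large $y$, there is therefore a positive probability of never stopping. On that event the martingale converges, while the positive terms have infinite sum because $|S_n|\le Cn$. Hence $\theta_n\to\infty$. By evenness, the same argument applies on the negative side.

Finally, require $\zeta_i\le-(K+\sup q)/2$ and $\xi_i\ge0$ for $i<n_0$. This event has positive probability. On it, $-Ci\le S_i\le-\delta i$, and $|\theta_i|$ increases by at least $\delta/i$ at step $i$. For large $n_0$, we reach the required starting condition on one side or the other. □

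## 4 A NUMERICAL EXAMPLE

Take the newsvendor cost with the coefficients used by Lim (2009):
$$f(\theta)=E\big[3\theta+5(\theta-\mathcal D)^++9(\mathcal D-\theta)^+\big],\qquad\theta\in\mathbb Z.$$
Suppose that the demand $\mathcal D$ is bounded and integer valued, and that the optimal order is unique. Then B2 and B4 hold with $\beta_+=8$ and $\beta_-=6$. If the errors are uniform on $(-r/2,r/2)$, then $\eta_1$ is triangular and
$$d_\pm=\beta_\pm+\frac{((r-\beta_\pm)^+)^3}{3r^2}.$$
The entries of Table 1 are computed from (3), not simulated.

Table 1: Error exponent of the untruncated algorithm

| $r$ | $\le6$ | 12 | 24 | 48 | 96 |
|---|---|---|---|---|---|
| $p_+$ | 0.500 | 0.505 | 0.565 | 0.683 | 0.803 |
| $p_-$ | 0.500 | 0.520 | 0.610 | 0.736 | 0.844 |
| $\rho$ | 1/6 | 0.164 | 0.150 | 0.125 | 0.096 |

For any start outside the range of the demand with $q(\theta_1)=0$, the exponent depends neither on $c$ nor on the demand distribution. Once $r\le6$, more accurate simulation does not improve it. With the Poisson demand of Lim (2009) and errors satisfying B1, Theorem 1 still applies. However, B4 fails in that case, and we have not determined the exponent there.

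## REFERENCES

- Athreya, K. B., and P. Ney. 1978. A new approach to the limit theory of recurrent Markov chains. *Transactions of the American Mathematical Society* 245:493–501.
- Biane, P., and M. Yor. 1987. Valeurs principales associées aux temps locaux browniens. *Bulletin des Sciences Mathématiques* 111:23–101.
- Boyer, C., and A. Godichon-Baggioni. 2020. On the asymptotic rate of convergence of stochastic Newton algorithms and their weighted averaged versions. arXiv:2011.09706.
- Budd, T. 2018. The peeling process on random planar maps coupled to an O(n) loop model. arXiv:1809.02012.
- Choquet, G., and J. Deny. 1960. Sur l'équation de convolution μ = μ∗σ. *Comptes Rendus de l'Académie des Sciences de Paris* 250:799–801.
- Dupač, V., and U. Herkenrath. 1982. Stochastic approximation on a discrete set and the multi-armed bandit problem. *Communications in Statistics, Sequential Analysis* 1:1–25.
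- Feller, W. 1951. Diffusion processes in genetics. In *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, 227–246.
- Godichon-Baggioni, A., and P. Tarrago. 2023. Non asymptotic analysis of adaptive stochastic gradient algorithms and applications. arXiv:2303.01370.
- Hajek, B. 1982. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability* 14:502–525.
- Isozaki, Y., and S. Kotani. 2000. Asymptotic estimates for the first hitting time of fluctuating additive functionals of Brownian motion. In *Séminaire de Probabilités XXXIV*, 374–387.
- Kyprianou, A. E., J. C. Pardo, and M. Vidmar. 2021. Double hypergeometric Lévy processes and self-similarity. *Journal of Applied Probability* 58:254–273.
- Law, K., N. Walton, and S. Yang. 2022. Exponential concentration in stochastic approximation. arXiv:2208.07243.
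- Lim, E. 2009. Newton-Raphson version of stochastic approximation over discrete sets. In *Proceedings of the 2009 Winter Simulation Conference*.
- Lim, E. 2011. On the convergence rate for stochastic approximation in the nonsmooth setting. *Mathematics of Operations Research* 36:527–537.
- Menshikov, M. V., D. Petritis, and A. R. Wade. 2016. Heavy-tailed random walks on complexes of half-lines. arXiv:1610.00881.
- Na, S., M. Dereziński, and M. W. Mahoney. 2022. Hessian averaging in stochastic Newton methods achieves superlinear convergence. arXiv:2204.09266.
- Nummelin, E. 1978. A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 43:309–318.
- Robbins, H., and S. Monro. 1951. A stochastic approximation method. *Annals of Mathematical Statistics* 22:400–407.
- Sinai, Ya. G. 1992. Distribution of some functionals of the integral of a random walk. *Theoretical and Mathematical Physics* 90:219–241.
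- Spall, J. C. 2000. Adaptive stochastic approximation by the simultaneous perturbation method. *IEEE Transactions on Automatic Control* 45:1839–1853.
- Venter, J. H. 1967. An extension of the Robbins-Monro procedure. *Annals of Mathematical Statistics* 38:181–190.
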